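# On the Exact Optimality of Information Gain among Accuracy-Blind Policies for Binary Crowdsourcing

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourcing systems often assign each new worker to the task where one more label is expected to be most informative. This rule looks only one step ahead, and noisy labels lack the diminishing returns that usually justify greedy choices. We prove that it is nonetheless exactly optimal in the standard model. The model has independent binary tasks, a fixed budget, and one-coin workers whose accuracies are i.i.d. and known to the aggregator. We compare *accuracy-blind* policies, which choose a task without looking at the accuracy of the worker about to label it. Among these, greedy information gain collects the largest total information, for every crowd, prior, budget and number of tasks. We also characterise all the symmetric scoring rules for which the same policy is always optimal. They include the logarithmic, Brier and spherical scores. Finally, with uniform priors and an integer budget per task, we show that no policy, blind or not, collects more than $e/(e-1)$ times the information of uniform allocation, and that this constant is sharp.

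## 1 Introduction

An employer who buys labels from a crowd has to decide where each payment goes. The simplest option is to spread the labels evenly over the tasks [Karger *et al.*, 2014]. A popular alternative is to watch the answers as they arrive and act greedily. One can query the most uncertain task [Lewis and Gale, 1994; Welinder and Perona, 2010], or the task with the largest expected information gain [MacKay, 1992; Simpson and Roberts, 2014].

Manino et al. [2018; 2019] analyse these rules by treating the log-odds of each task as a random walk. They prove that the two greedy rules coincide when the workers' accuracies are known, and they bound the rate at which the error decays with the budget. This leaves a basic question open. Information gain maximises the value of the next label, but the employer pays for all of them. How much is lost by not planning ahead?

The general theory does not settle this question. The guarantees of Golovin and Krause [2011] require adaptive submodularity, which fails here: a label that contradicts the earlier ones makes the next label on that task more valuable. Chen et al. [2015] allow noise and correlated variables, but obtain approximation guarantees only. Index theory [Gittins, 1979] covers geometric discounting rather than a fixed budget. For related crowdsourcing models with a fixed budget, Chen et al. [2013] and Hu and Frazier [2016] write down the dynamic program and turn to heuristics and bounds because of its size.

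Exact results are known in other settings. Greedy entropy reduction is optimal in noisy twenty questions, where every query can be made to attain the capacity of the channel [Jedynak *et al.*, 2012]. Myopic acquisition is optimal in some Gaussian models, where the posterior variance does not depend on the observed values [Liang *et al.*, 2018]. The closest work comes from sensor management. Castañón [1995] shows that, with symmetric noise, a single target is best sought in either of its two most likely locations. Washburn and Schneider [2008] formulate the underlying principle of commuting and deferrable decisions, and apply it to binary classification with zero-one loss and one fixed error rate. We borrow this interchange argument for one of our lemmas. It does not apply directly to our problem, because labels of different weights let the tasks overtake each other, and a greedy decision can then no longer be deferred.

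In this paper we show that planning ahead gains nothing. Our results concern independent binary tasks and i.i.d. one-coin workers of known accuracy. Our contributions are the following.

First, we derive an exact expression for the cost of deviating once from the greedy rule (Theorems 1 and 2). Second, we use it to characterise the symmetric scoring rules under which uncertainty sampling is optimal among accuracy-blind policies for every crowd, prior and budget (Theorem 3). Third, we deduce that greedy information gain maximises the total information among these policies (Theorem 4). To our knowledge, this was not known for heterogeneous crowds at any general finite budget. Finally, for uniform priors, we find the largest possible advantage of adaptive over uniform allocation in terms of information (Theorem 5).

Section 2 describes the model, and Section 3 presents the main results. Section 4 extends them to other symmetric observations and shows that two of our assumptions cannot be dropped. Section 5 concludes. The proofs are in Appendix A.

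## 2 Preliminaries

We use the one-coin model of Dawid and Skene [1979]. There are $M$ tasks with independent classes $y_i\in\{\pm1\}$ and arbitrary priors, and there is a budget of $B$ labels. At step $t$ a task $i_t$ is assigned to a worker of accuracy $p_t$. The accuracies are drawn independently from an arbitrary distribution $f_p$ on $[0,1]$, which we call the *crowd*. The worker returns a label $x_t$ that equals $y_{i_t}$ with probability $p_t$, independently of the other answers. We then observe both $p_t$ and $x_t$, and we write $X$ for the whole record.

### 2.1 Label Aggregation and Scoring

The classes remain independent given the data, and weighted majority voting computes their posterior log-odds $z_i$ [Nitzan and Paroush, 1982]. We define the *confidence* of task $i$ as

$$m_i=\big|\mathbb E\{y_i\mid X\}\big|=\tanh(|z_i|/2)\in[0,1].$$

At the end, the forecast for each task is evaluated by a scoring rule that treats the two classes alike [Gneiting and Raftery, 2007]. Let $L(m)$ be the smallest expected loss attainable at confidence $m$. Then $L(|\mu|)$ is concave in the posterior mean $\mu$. Accordingly, we call any continuous, concave and nonincreasing $L:[0,1]\to\mathbb R$ a *symmetric score*. The *risk* of a policy is the expectation of $\sum_i L(m_i)$ after $B$ labels.

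For the logarithmic score, $L(m)$ is the binary entropy of $(1+m)/2$. The risk is then the conditional entropy of $\mathbf y$ given $X$, so minimising it means maximising the mutual information $I(\mathbf y;X)$.

### 2.2 Label Collection Policies

A policy is *accuracy-blind*, or simply *blind*, if it chooses $i_t$ before seeing $p_t$. It may be randomised, and it may use $B$, $f_p$ and all past labels and accuracies. This is the assumption under which Manino et al. [2018, Section 3.1] set up their random walks. We consider three policies.

**Uniform Allocation (UNI).** Every task receives $R=B/M$ labels.

**Uncertainty Sampling (US).** Each worker is assigned to a task of lowest confidence.

**Information Gain Maximisation (IG).** Each worker is assigned to the task on which that worker's label has the largest mutual information with $\mathbf y$, given the data so far. Ties go to the least confident task. Although IG looks at the incoming worker, it makes the same choices as US [Manino *et al.*, 2018, Theorem 4], so it is in effect blind.

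## 3 Data Collection under Weighted Majority

### 3.1 Modeling as a Random Walk

Let $q=2p-1$. A label $x$ on a task with posterior mean $\mu$ has probability $(1+xq\mu)/2$, and it moves the mean to $(\mu+xq)/(1+xq\mu)$. Under a blind policy, the confidence of the queried task therefore takes one step of the Markov kernel

$$Kg(m)=\mathbb E_q\Big\{\sum_{x=\pm1}\frac{1+xqm}{2}\;g\Big(\frac{|m+xq|}{1+xqm}\Big)\Big\},\tag{1}$$

where outcomes of probability zero are omitted. The other confidences do not change. We need two properties of this kernel. The second one involves the measure $\lambda(dm)=(1-m^2)^{-2}\,dm$ on $[0,1)$.

**Lemma 1.** *For every crowd, the following hold.*

*(i) $K[\max(\cdot,v)](m)=K[\max(\cdot,m)](v)$ for all $m,v\in[0,1]$.*

*(ii) $\int KD\,d\lambda\le\int D\,d\lambda$ for every measurable $D\ge0$ with $D(1)=0$.*

Part (i) says that the expected larger confidence of two tasks is the same whichever of them we query.

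We describe the state of the system by the multiset $S$ of confidences. We write $(S,c)$ for $S$ with one more entry $c$, and $S(t)$ for the random state after $t$ steps of US from $S$. The law of $S(t)$ does not depend on how ties are broken.

### 3.2 The Cost of a Deviation

Our analysis rests on an auxiliary quantity, the sum of all the confidences except the lowest, together with a capped version of it:

$$W(S)=\sum_{s\in S}s-\min S,\qquad W^c(S)=W\big(\{\min(s,c):s\in S\}\big).$$

Every symmetric score is built from hinge functions. For a finite measure $\omega$ on $[0,1]$, we therefore consider the reward

$$f_\omega(m)=\int(m-\theta)^+\,\omega(d\theta).\tag{2}$$

**Theorem 1.** *Let the state be $(S,c)$, with $S$ nonempty and $c\ge\min S$, and let $n\ge1$ labels remain. Let $U$ be the expected final value of $\sum_i f_\omega(m_i)$ under US. Let $U'$ be its expected final value if we query the task of confidence $c$ first and follow US afterwards. Then*

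$$U-U'=\int(KG-G)\,d\omega,\qquad\text{where}\quad G(v)=\mathbb E\big\{W^c\big((S,v)(n-1)\big)\big\}.\tag{3}$$

The right-hand side refers to a different system, in which the task we queried by mistake is replaced by a fictitious task of confidence $v$. It measures the effect of giving this fictitious task one free label. For a particular $v$ the effect may be negative, since the label can lower the task's confidence and draw US away from the other tasks. However, it is nonnegative on average under the following measures.

**Theorem 2.** *If $\omega$ is the unit mass at $0$, or the restriction of $\lambda$ to $[0,h]$ for some $h<1$, then the quantity in Equation 3 is nonnegative.*

### 3.3 Performance of the US Policy

We can now identify the scores under which US is optimal.

**Theorem 3.** *In the model of Section 2, the following statements about a symmetric score $L$ are equivalent.*

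*(a) US has the smallest risk among all blind policies, for every crowd, every independent prior, every $M$ and every $B$.*

*(b) US has the smallest risk when $M=2$ and $B=1$, for every independent prior and every crowd with a single accuracy value.*

*(c) There are $\alpha\ge0$ and a nonincreasing function $\varphi\ge0$ on $(0,1)$ such that, for all $m\in[0,1)$,*

$$L(m)=L(0)-\alpha m-\int_0^m(m-\theta)\,\frac{\varphi(\theta)}{(1-\theta^2)^2}\,d\theta.\tag{4}$$

If $L$ is twice differentiable on $(0,1)$, condition (c) simply says that $-(1-m^2)^2L''(m)$ is nonincreasing. The usual scores satisfy it.

| Score | $L(m)$ | $\varphi(m)$, up to a constant factor |
|---|---|---|
| Logarithmic | entropy of $(1+m)/2$ | $1-m^2$ |
| Brier | $(1-m^2)/4$ | $(1-m^2)^2$ |
| Spherical | $1-\sqrt{(1+m^2)/2}$ | $(1-m^2)^2(1+m^2)^{-3/2}$ |
| Exponential | $\sqrt{1-m^2}$ | $\sqrt{1-m^2}$ |
| Zero-one | $(1-m)/2$ | $0$ |

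The condition is a real restriction. The power score of order five has $\varphi(m)\propto(1-m^2)^2(1+3m^2)$, which increases near zero. Classification with a reject option has $L(m)=\min\{(1-m)/2,\rho\}$ with $0<\rho<1/2$, which has a kink inside $(0,1)$. For both of these, US is suboptimal on some instances.

Note that US depends on none of $B$, $f_p$ and $L$. A single run of it is therefore optimal among blind policies at every intermediate budget, and for all the scores in the table at once.

### 3.4 Performance of the IG Policy

The logarithmic score gives the answer to our opening question.

**Theorem 4.** *In the model of Section 2, for every crowd, every independent prior, every $M$ and every $B$, the IG policy maximises $I(\mathbf y;X)$ among all blind policies. It also minimises the risk among these policies under every score that satisfies Equation 4.*

### 3.5 Policy Comparison

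Since IG is the best blind policy, its gap over UNI measures the full value of blind adaptivity. We can bound this gap sharply, and the same bound limits what can be gained by looking at the workers in advance. Let $I_{uni}$ and $I_{ig}$ be the information collected by UNI and IG. Let $I_{all}$ be the supremum over all adaptive policies, including those that know $p_1,\dots,p_B$ from the start.

**Theorem 5.** *Assume uniform priors and $B=RM$ for an integer $R\ge1$. For every crowd,*

$$I_{uni}\le I_{ig}\le I_{all}\le\frac{I_{uni}}{1-(1-1/R)^R}\le\frac{e}{e-1}\,I_{uni}.\tag{5}$$

*For each $R$, there is a crowd for which $I_{ig}/I_{uni}\to1/\big(1-(1-1/R)^R\big)$ as $M\to\infty$.*

## 4 Data Collection under Other Crowd Models

### 4.1 Unknown Accuracies and Graded Answers

Our optimality proof uses the workers only through Equation 1, so it extends to any symmetric source of evidence.

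**Theorem 6.** *Let the binary classes be independent. Suppose that each query returns a conditionally independent observation with law $P_+$ or $P_-$, according to the class of the task. Suppose also that a measurable involution of the observation space exchanges $P_+$ and $P_-$. Then US minimises the risk among all policies, for every budget and every score that satisfies Equation 4.*

This covers symmetric rating scales and scores with Gaussian noise. It also covers workers of hidden accuracy, provided that each supplies a single label and $f_p$ is known. In that case we replace $p_t$ by its conditional mean given any side information, such as a qualification test, that is revealed together with the label.

When workers of unknown accuracy return many times, the posterior no longer factorises and we do not identify the optimal policy. We still obtain a lower bound. Suppose that each arrival is drawn uniformly and independently from a fixed pool, is identified only after the assignment, and answers independently. For any fixed accuracies of the pool, every policy is then blind in the sense of Section 2. By Theorem 3, under any score that satisfies Equation 4, no combination of policy and inference method has a smaller expected loss than US with known accuracies.

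### 4.2 Limits of the Greedy Rule

Neither blindness nor symmetry can be removed from Theorem 4.

**Theorem 7.** *Each of the following occurs with $M=2$ and $B=2$.*

*(i) In the model of Section 2, a policy that sees the incoming accuracy collects strictly more information than IG.*

*(ii) With asymmetric noise, a blind policy collects strictly more information than IG.*

## 5 Conclusions

For independent binary tasks and i.i.d. one-coin workers of known accuracy, greedy information gain solves the finite-budget planning problem over blind policies exactly. The same policy is optimal for a class of scoring rules that we have characterised completely. Within this model, any improvement under those scores must come from matching workers to tasks by accuracy.

The optimal way of doing such matching remains open. So does the optimal policy when the accuracies of returning workers, or the difficulties of the tasks, have to be learnt during the collection.

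## A Proofs

For a function of the state, $T_i$ denotes the operator that applies $K$ to the $i$-th entry, and $T_c$ applies it to a distinguished entry $c$. Operators on different entries commute. We list the entries of $S$ as $s_1\le s_2\le\cdots$, and a prime denotes an entry after one step of $K$. We will use the fact that US never lowers the second smallest entry, since it changes only the smallest one.

**Proof of Lemma 1.** It suffices to prove both parts for a fixed $q$.

(i) By Equation 1,

$$K[\max(\cdot,v)](m)=\tfrac12\sum_{x=\pm1}\max\big(|m+xq|,\;v(1+xqm)\big).$$

Apply the identity $\max(|a|,|b|)=(|a+b|+|a-b|)/2$, first to split each maximum and then to sum over $x$. This gives

$$\tfrac12\max\big(m+v,\;|q|(1+mv)\big)+\tfrac12\max\big(|m-v|,\;|q|(1-mv)\big),$$

which is symmetric in $m$ and $v$.

(ii) If $|q|=1$, then $KD=0$. Otherwise put $m=\tanh u$ and $q=\tanh w$. The measure $\lambda$ becomes $\cosh^2u\,du$. The walk moves from $u$ to $|u+xw|$ with probability $\cosh(u+xw)/(2\cosh u\cosh w)$. Extend the integrals evenly to the real line and substitute $s=u+xw$:

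$$2\int KD\,d\lambda=\int_{\mathbb R}D(|\tanh s|)\cosh s\;\frac{\cosh(s-w)+\cosh(s+w)}{2\cosh w}\,ds=2\int D\,d\lambda.\qquad\square$$

The proof of Theorem 1 needs two lemmas about $W_t(S)=\mathbb E\{W(S(t))\}$. The induction in the first one is the interchange argument of Castañón [1995].

**Lemma 2.** *If $|S|\ge2$ and $t\ge1$, then $W_t(S)=T_1W_{t-1}(S)=T_2W_{t-1}(S)$, however ties are ordered.*

*Proof.* The first equality is the definition of US. We prove the second by induction on $t$.

If only one of the entries $1$ and $2$ moves, the minimum of the state is still attained by one of these two. Hence $W$ equals the larger of the two plus the sum of the remaining entries. For $t=1$, the claim is therefore Lemma 1(i).

Let $t\ge2$. After either of the two entries moves, the other is still among the two smallest. By the induction hypothesis,

$$T_1W_{t-1}=T_1T_2W_{t-2}=T_2T_1W_{t-2}=T_2W_{t-1}.\qquad\square$$

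**Lemma 3.** *For every nonempty $S$, every $c\in[0,1]$ and every $t\ge1$,*

$$W_t(S,c)-T_cW_{t-1}(S,c)=\mathbb E\{W^c(S(t))\}-\mathbb E\{W^c(S(t-1))\}.\tag{6}$$

*Proof.* If $|S|=1$, then $W^c=0$, and the left side vanishes by Lemma 2. If $|S|\ge2$, one step of US increases $W^c(S)$ by

$$\big(\min(s_1',c)-s_2\big)^+.\tag{7}$$

Suppose that $s_2\ge c$. Then $c$ is among the two smallest entries of $(S,c)$, so the left side of Equation 6 is zero by Lemma 2. The right side is zero as well, by Equation 7 and because the second smallest entry never decreases.

Now suppose that $s_2<c$, and use induction on $t$. For $t=1$, querying entry $1$ raises $W(S,c)$ by $\mathbb E(s_1'-s_2)^+$ in expectation. Querying $c$ raises it by

$$\mathbb E\max(s_1,c')-c=\mathbb E\max(s_1',c)-c=\mathbb E(s_1'-c)^+,$$

where we used Lemma 1(i). The difference between the two is the expectation of Equation 7, as required.

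For $t\ge2$, entry $1$ is still among the two smallest after $c$ moves. Lemma 2 then gives $T_cW_{t-1}=T_cT_1W_{t-2}=T_1T_cW_{t-2}$. Since $W_t=T_1W_{t-1}$, the left side of Equation 6 at time $t$ is $T_1$ applied to the left side at time $t-1$. The right side obeys the same recursion by the definition of US. $\square$

**Proof of Theorem 1.** A query on a task of confidence $m$ has expected reward $r(m)=Kf_\omega(m)-f_\omega(m)$. Since $(m-\theta)^+=\max(m,\theta)-\theta$, Lemma 1(i) gives

$$r(m)=\int\Big(K[\max(\cdot,m)](\theta)-\max(\theta,m)\Big)\,\omega(d\theta).$$

For $0\le t<n$, let $\xi_t$ be the confidence of the task about to be queried at step $t+1$ under US. Let $\eta_t$ be the same quantity under the deviating policy. Summing the expected rewards over the steps,

$$U-U'=\int(KF-F)\,d\omega,\qquad F(v)=\sum_{t=0}^{n-1}\mathbb E\{\max(v,\xi_t)-\max(v,\eta_t)\}.$$

It remains to show that $F-G$ is constant.

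For any nonempty multiset $A$ we have

$$\max(v,\min A)=W(A,v)-W(A).\tag{8}$$

Add to the system an idle task of confidence $v$ that is never queried. The least confident real task is always among the two smallest entries of the enlarged system. By Lemma 2, running US on the real tasks therefore gives the same expected value of $W$ as running US on the enlarged system. For $t\ge1$, both $\xi_t$ and $\eta_t$ are the minimum of the real state after $t$ steps, so Equation 8 yields

$$\mathbb E\max(v,\xi_t)=W_t(S,v,c)-W_t(S,c),$$

$$\mathbb E\max(v,\eta_t)=T_cW_{t-1}(S,v,c)-T_cW_{t-1}(S,c).$$

Subtract these, and apply Lemma 3 both to $(S,v)$ and to $S$. The terms for $S$ do not depend on $v$. The terms for $(S,v)$ telescope over $t=1,\dots,n-1$. Hence these values of $t$ contribute

$$G(v)-W^c(S,v)+\text{constant}$$

to $F(v)$.

For $t=0$, put $b=\max(v,s_1)$. Since $s_1\le c$, this term equals $b-\max(b,c)=\min(b,c)-c$. Equation 8, applied to the capped entries, gives $\min(b,c)=W^c(S,v)-W^c(S)$. So the term for $t=0$ is $W^c(S,v)$ plus a constant, and $F-G$ is constant. $\square$

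**Proof of Theorem 2.** If $q=0$ almost surely, then $K$ is the identity and there is nothing to prove. We exclude this case. When $\omega$ is the unit mass at zero, set $h=0$.

Let $v_0=v,v_1,\dots$ be a walk with kernel $K$, and let $\tau$ be the first index with $v_\tau>h$. There is an $\varepsilon>0$ such that each step raises $\operatorname{artanh}v_k$ by at least $\varepsilon$ with probability at least $\varepsilon$. Thus $\tau$ is finite almost surely. The main step is to show that

$$G(v)\le\hat G(v):=\mathbb E\{G(v_\tau)\}.\tag{9}$$

*Step 1: $W^c$ depends only on the running maxima.* For a state $A$ with $N$ entries,

$$W^c(A)=\int_0^c\min\big(\#\{a\in A:a>\ell\},\;N-1\big)\,d\ell.$$

Fix $\ell$. Until all the tasks are above $\ell$, US queries no task above $\ell$. From then on, at least $N-1$ tasks stay above $\ell$. Along a run of US, the integrand is therefore unchanged if we count the tasks that have *ever* been above $\ell$. Hence $W^c$ is a nondecreasing function of the running maxima of the tasks.

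*Step 2: the order of the queries.* Draw in advance an independent walk for each task of $(S,v)$, and let each query advance the chosen task by one position. Let US break ties by task index, so that it compares the pairs (confidence, index) lexicographically. Give the $k$-th query on task $i$ a *key*, namely the largest such pair among positions $0,\dots,k-1$ of that task.

We claim that US performs the queries in increasing order of their keys, and in their natural order within each task. This ordering by running extrema is familiar from index theory [Weber, 1992]. To check it, suppose that a query $Q$ on task $i$ is performed while a query $Q'$ on another task $j$ is still pending. The key of $Q$ is the pair held by $i$ at some moment, no later than $Q$, at which US chose $i$. At that moment $j$ held a larger pair, and the key of $Q'$ is at least that pair. This proves the claim.

*Step 3: a head start.* Compare two runs on the same walks. In the first, the added task starts from $v_0$. In the second, it starts from $v_\tau$. Since $v_\tau$ exceeds all the earlier positions, the later queries on this task have the same keys in both runs. The order of the second run is therefore that of the first with $\tau$ queries deleted.

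It follows that each of the first $n-1$ queries of the first run is either deleted or among the first $n-1$ queries of the second. After $n-1$ steps, every task is thus at least as far along its walk in the second run, and its running maximum is at least as large. By Step 1, $W^c$ is at least as large in the second run. Taking expectations and using the strong Markov property gives Equation 9.

*Step 4: averaging.* Let $D=\hat G-G$. This function is bounded and nonnegative, and it vanishes outside $[0,h]$, where $\tau=0$. On $[0,h]$ we have $K\hat G=\hat G$. Therefore

$$\int(KG-G)\,d\omega=\int D\,d\omega-\int KD\,d\omega.$$

If $\omega$ is the unit mass at zero, then $D$ vanishes away from zero, so $KD(0)\le D(0)$. If $\omega$ is the restriction of $\lambda$ to $[0,h]$, Lemma 1(ii) gives

$$\int KD\,d\omega\le\int KD\,d\lambda\le\int D\,d\lambda=\int D\,d\omega.\qquad\square$$

**Proof of Theorem 3.** Clearly (a) implies (b).

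*(c) implies (a).* The case $M=1$ is trivial, so let $M\ge2$. Take $\omega$ as in Theorem 2, and let $U_n$ be the expected value of $\sum_i f_\omega(m_i)$ after $n$ steps of US, as a function of the state. For every task $i$ we have $T_iU_{n-1}\le U_n$. This is an equality if $i$ is least confident, and it follows from Theorems 1 and 2 otherwise.

A blind policy chooses its task before the worker is drawn, so its state $S_t$ moves according to the corresponding $T_i$. Hence $U_{B-t}(S_t)$ is a supermartingale. It follows that US maximises the expected final value of $\sum_i f_\omega(m_i)$.

Now let $L$ satisfy Equation 4. For $s>0$, put $h(s)=\sup\{\theta:\varphi(\theta)>s\}$, with $\sup\emptyset=0$. We have $h(s)<1$, since otherwise $L(m)$ would tend to $-\infty$ as $m\to1$. Let $\omega_s$ be the restriction of $\lambda$ to $[0,h(s)]$, and let $\delta_0$ be the unit mass at zero. Because $\varphi$ is nonincreasing,

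$$L(0)-L(m)=\alpha f_{\delta_0}(m)+\int_0^\infty f_{\omega_s}(m)\,ds.$$

This identity extends to $m=1$ by monotone convergence. All the terms are nonnegative, and US maximises the expected total of each. Tonelli's theorem gives (a).

*(b) implies (c).* Let $f(\mu)=L(0)-L(|\mu|)$, which is convex, and let $\Phi(u)=\cosh(u)\,f(\tanh u)$. For the crowd with $q=\tanh w$, the expected reward of a query at confidence $\tanh u$ is

$$r_w(u)=\frac{\Phi(u+w)+\Phi(u-w)-2\cosh(w)\,\Phi(u)}{2\cosh w\,\cosh u}.$$

By (b), each $r_w$ is nonincreasing on $(0,\infty)$. As $w\to0$, the functions $2r_w/w^2$ converge in the sense of distributions to $(\Phi''-\Phi)/\cosh u$. The limit has a nonpositive derivative on $(0,\infty)$, so it is a nonincreasing function there.

Under the smooth change of variable $m=\tanh u$, this limit equals $(1-m^2)^2f''(m)$. Call it $\varphi(m)$. It is nonnegative because $f$ is convex. Integrating twice gives Equation 4 with $\alpha=f'(0^+)\ge0$. $\square$

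**Proof of Theorem 4.** The logarithmic score, in nats, has $-L''(m)=1/(1-m^2)$. It therefore satisfies Equation 4 with $\varphi(m)=1-m^2$.

Apply Theorem 3 with $B=1$ to the crowd that consists of the incoming worker alone. It shows that a least confident task maximises the information gain of that worker, so IG coincides with US. Finally, $I(\mathbf y;X)$ is the prior entropy minus the logarithmic risk. Both claims now follow from Theorem 3. $\square$

**Proof of Theorem 5.** The first two inequalities follow from Theorem 4 and the definitions.

Let $J_k$ be the information about one class carried by $k$ labels together with their accuracies, so that $I_{uni}=MJ_R$. Fix any policy and any $k\ge0$. Let $Y=(Y_1,\dots,Y_M)$ consist of $k$ extra labels per task, with their accuracies, drawn independently of $X$ given $\mathbf y$. The policy does not see $Y$. Then

$$I(\mathbf y;X)\le MJ_k+I(\mathbf y;X\mid Y).$$

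Condition on $p_1,\dots,p_B$ and on the policy's randomness, which are independent of $(\mathbf y,Y)$, and expand the last term by the chain rule. Let $\pi(x\mid Y_i,p)$ be the predictive law of a new label given $Y_i$ alone, under the uniform prior. Conditional entropy is at most the cross-entropy of any predictor. Hence the term for step $t$ is at most

$$\mathbb E\Big\{\log\frac{\mathbb P(x_t\mid y_{i_t},p_t)}{\pi(x_t\mid Y_{i_t},p_t)}\Big\}.$$

Given $\mathbf y$, the accuracies and the policy's past, $Y_{i_t}$ is a set of $k$ fresh labels on a task of class $y_{i_t}$. By symmetry, the conditional expectation of the logarithm does not depend on that class. It equals the information added by a label of accuracy $p_t$ after $k$ others. Averaging over $p_t\sim f_p$ gives $J_{k+1}-J_k$. Therefore

$$I_{all}/M\le J_k+R\,(J_{k+1}-J_k)\qquad\text{for all }k\ge0.$$

We finish with the recursion of Nemhauser et al. [1978]. The gap $I_{all}/M-J_k$ shrinks by a factor of $1-1/R$ or better at each step, and $J_0=0$. Thus $J_R\ge\big(1-(1-1/R)^R\big)I_{all}/M$, which proves Equation 5.

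For sharpness, let $p=1$ with probability $1/R$, and $p=1/2$ otherwise. Then $I_{uni}=M\big(1-(1-1/R)^R\big)\log2$. Under IG, each perfect worker resolves a new task until none is left. The number of perfect workers has mean $M$ and variance at most $M$. Hence $(M-\sqrt M)\log2\le I_{ig}\le M\log2$. $\square$

**Proof of Theorem 6.** We use the standard decomposition of a symmetric channel into binary symmetric ones [Richardson and Urbanke, 2008]. Let $\bar P=(P_++P_-)/2$, and write $dP_\pm/d\bar P=1\pm s$. At posterior mean $\mu$, the observation has density $1+\mu s$ with respect to $\bar P$, and it moves the mean to $(\mu+s)/(1+\mu s)$.

The involution preserves $\bar P$ and changes the sign of $s$, so $s$ is symmetric under $\bar P$. The confidence of the queried task therefore follows Equation 1, with $q$ distributed as $|s|$ under $\bar P$. The proof that (c) implies (a) in Theorem 3 applies unchanged. $\square$

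**Proof of Theorem 7.** (i) Fix $q,\beta\in(0,1)$, and let the prior confidences be $0$ and $q$. Each worker is perfect with probability $\beta$, and is otherwise *ordinary*, with accuracy $(1+q)/2$. Let $L$ be the logarithmic score, and let $\gamma>0$ be the information in one ordinary label at confidence $q$.

Suppose that the first worker is ordinary. IG assigns this worker to the first task, reaching the state $(q,q)$. Its final risk is $L(q)$ if the second worker is perfect, and $2L(q)-\gamma$ otherwise.

Instead, assign the first worker to the second task and the second worker to the first task. The two risks become $L(q)-\gamma$ and $2L(q)-\gamma$. If we follow IG whenever the first worker is perfect, the overall improvement is $\beta(1-\beta)\gamma>0$.

(ii) Let every worker answer $-1$ on a negative task, and answer uniformly at random on a positive one. Suppose that a task is positive with probability $a$. A label then carries $g(a)=H_2(a/2)-a$ bits, where $H_2$ is the binary entropy. A positive answer resolves the task, and a negative answer changes $a$ to $a/(2-a)$.

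Take the priors $4/7$ and $1/4$. To three decimal places,

$$g(4/7)=0.292,\qquad g(1/4)=0.294,\qquad g(2/5)=0.322,\qquad g(1/7)=0.228.$$

IG queries the second task and then the first, whatever the answer, and collects $g(1/4)+g(4/7)<0.59$ bits. Alternatively, query the first task, repeat it after a negative answer, and switch after a positive one. This collects $g(4/7)+\tfrac57g(2/5)+\tfrac27g(1/4)>0.60$ bits. $\square$

## References

[Castañón, 1995] D. A. Castañón. Optimal Search Strategies in Dynamic Hypothesis Testing. *IEEE Transactions on Systems, Man, and Cybernetics*, 25(7), 1995.

[Chen *et al.*, 2013] X. Chen, Q. Lin, and D. Zhou. Optimistic Knowledge Gradient Policy for Optimal Budget Allocation in Crowdsourcing. In *ICML*, 2013.

[Chen *et al.*, 2015] Y. Chen, S. H. Hassani, A. Karbasi, and A. Krause. Sequential Information Maximization: When is Greedy Near-optimal? In *COLT*, 2015.

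[Dawid and Skene, 1979] A. P. Dawid and A. M. Skene. Maximum Likelihood Estimation of Observer Error-Rates Using the EM Algorithm. *Journal of the Royal Statistical Society, Series C*, 28(1), 1979.

[Gittins, 1979] J. C. Gittins. Bandit Processes and Dynamic Allocation Indices. *Journal of the Royal Statistical Society, Series B*, 41(2), 1979.

[Gneiting and Raftery, 2007] T. Gneiting and A. E. Raftery. Strictly Proper Scoring Rules, Prediction, and Estimation. *Journal of the American Statistical Association*, 102(477), 2007.

[Golovin and Krause, 2011] D. Golovin and A. Krause. Adaptive Submodularity: Theory and Applications in Active Learning and Stochastic Optimization. *Journal of Artificial Intelligence Research*, 42, 2011.

[Hu and Frazier, 2016] W. Hu and P. I. Frazier. Bayes-Optimal Effort Allocation in Crowdsourcing: Bounds and Index Policies. In *AISTATS*, 2016.

[Jedynak *et al.*, 2012] B. Jedynak, P. I. Frazier, and R. Sznitman. Twenty Questions with Noise: Bayes Optimal Policies for Entropy Loss. *Journal of Applied Probability*, 49(1), 2012.

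[Karger *et al.*, 2014] D. R. Karger, S. Oh, and D. Shah. Budget-Optimal Task Allocation for Reliable Crowdsourcing Systems. *Operations Research*, 62(1), 2014.

[Lewis and Gale, 1994] D. D. Lewis and W. A. Gale. A Sequential Algorithm for Training Text Classifiers. In *SIGIR*, 1994.

[Liang *et al.*, 2018] A. Liang, X. Mu, and V. Syrgkanis. Optimal and Myopic Information Acquisition. In *EC*, 2018.

[MacKay, 1992] D. J. C. MacKay. Information-Based Objective Functions for Active Data Selection. *Neural Computation*, 4(4), 1992.

[Manino *et al.*, 2018] E. Manino, L. Tran-Thanh, and N. R. Jennings. On the Efficiency of Data Collection for Crowdsourced Classification. In *IJCAI*, pages 1568–1575, 2018.

[Manino *et al.*, 2019] E. Manino, L. Tran-Thanh, and N. R. Jennings. On the Efficiency of Data Collection for Multiple Naïve Bayes Classifiers. *Artificial Intelligence*, 275, 2019.

[Nemhauser *et al.*, 1978] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An Analysis of Approximations for Maximizing Submodular Set Functions—I. *Mathematical Programming*, 14, 1978.

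[Nitzan and Paroush, 1982] S. Nitzan and J. Paroush. Optimal Decision Rules in Uncertain Dichotomous Choice Situations. *International Economic Review*, 23(2), 1982.

[Richardson and Urbanke, 2008] T. Richardson and R. Urbanke. *Modern Coding Theory*. Cambridge University Press, 2008.

[Simpson and Roberts, 2014] E. Simpson and S. Roberts. Bayesian Methods for Intelligent Task Assignment in Crowdsourcing Systems. In *Scalable Decision Making: Uncertainty, Imperfection, Deliberation*. Springer, 2014.

[Washburn and Schneider, 2008] R. B. Washburn and M. K. Schneider. Optimal Policies for a Class of Restless Multiarmed Bandit Scheduling Problems with Applications to Sensor Management. *Journal of Advances in Information Fusion*, 3(1), 2008.

[Weber, 1992] R. Weber. On the Gittins Index for Multiarmed Bandits. *The Annals of Applied Probability*, 2(4), 1992.

[Welinder and Perona, 2010] P. Welinder and P. Perona. Online Crowdsourcing: Rating Annotators and Obtaining Cost-Effective Labels. In *CVPR Workshops*, 2010.
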